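# Adversarial Training Needs an NP-Hard Attack: A Barrier to Worst-Case Robustness on Well-Separated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On well-separated data, adversarial training of a wide two-layer ReLU network reaches small loss in polynomially many steps. That loss is measured against the attack used in training. We show that no polynomial-time attack upgrades this guarantee to worst-case robustness, unless NP = RP. For the hinge and logistic losses, and for every such attack, there are training sets with constant separation on which no iterate has noticeably smaller worst-case loss than the zero function. If the attack also respects a pixel range, almost every fitted training point has an adversarial example at an arbitrarily small constant fraction of the training radius. The barrier extends to deep networks whose norm stays within a polynomial of what the attacks seen so far require. The main ingredient is a code whose two classes nearly coincide, but whose decoder cannot be fooled at a much larger radius without solving an NP-hard problem.

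## 1 Introduction

Adversarial training [MMS+18] alternates between an attack, which perturbs the training points, and a gradient step on the perturbed points. Its purpose is robustness to every allowed perturbation. Its attack, however, is a heuristic that explores very few of them.

The convergence theory of the method leaves this gap open. Gao et al. [GCL+19] bounded the loss against an arbitrary attack by treating training as online learning. Zhang et al. [ZPD+20] proved that this loss becomes small with polynomial width and polynomially many steps on well-separated data. With the exact worst-case attack, their network is truly robust, but a step is not known to be efficient. With an efficient attack, the network is only known to resist that attack. *Is there an efficient attack that makes adversarial training produce a truly robust network?*

Hardness of attacking arbitrary networks does not answer this question. Training visits very special networks, and the attack itself steers their choice. It could conceivably steer them to a robust solution without ever solving a hard instance. Nor is the fitting problem hard: on separated data, the nearest-neighbor rule is robust.

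**Our contributions.** We answer the question negatively, by a worst-case reduction.

- In the regime of [ZPD+20], with the hinge or logistic loss, an attack must output the solution of an NP-hard problem before any iterate has nontrivial worst-case loss. This holds at constant radius and constant separation, even if the attack sees all data and weights.
- The failure persists at much smaller radii. Suppose the attack moves each coordinate by $O(1/\sqrt d)$, as attacks on normalized images do. Then almost every fitted point can be misclassified within radius $\rho/K$, where $\rho$ is the training radius and $K$ is any constant.
- The same conclusion holds, with no restriction on coordinates, for deep networks of near-minimal norm. These networks need not be close to initialization.
- We construct two distributions on which every classifier has robust error at least $1/2$ at radius $R/K$. Yet fooling one explicit classifier on a single sample, even at radius $R$, yields the solution of an NP-hard problem.

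**Paper structure.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 divides the proof into three parts. Section 6 proves the central part, the construction of the code, and assembles the reduction. The other two parts are proved in the appendix.

## 2 Related Works

**Convergence of adversarial training.** The guarantees of [GCL+19, ZPD+20] are relative to the training attack. Li and Telgarsky [LT23] obtain optimal adversarial test error, assuming an exact attack. The danger of trusting weak attacks is well documented empirically [ACW18, UOOK18], and is raised again in recent work on provably robust learning [LMV26]. To our knowledge, NP-hardness of this obstacle, over all attacks, has not been shown before.

**Hardness of robustness.** Verifying a given ReLU network is NP-hard [KBD+17]. Awasthi, Dutta and Vijayaraghavan [ADV19] connect attacks to polynomial optimization, and prove hardness of robustly learning quadratic threshold functions. Bubeck et al. [BLPR19] construct tasks on which robust generalization is computationally hard. In our instances a robust fit of the training set can be written down directly, and the training algorithm finds one when given an exact attack.

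**Computational versus statistical robustness.** Garg et al. [GJMM20] separate efficient from unbounded attackers using digital signatures and error-correcting codes. This is the closest precedent for our code, which needs no cryptographic assumption. In [GKVZ22, BRV26], a malicious trainer plants undetectable backdoors. Our trainer is honest. The principle that a coupling of the two classes rules out every robust classifier is from [BCM19, PJ20].

**Techniques.** We start from Håstad's theorem [Hås01]. We amplify a gap by self-composition, as is done for the nearest codeword problem [ABSS97]. Passing reliabilities between the levels of a concatenated code is Forney's idea [For66]. The bound on the trained network combines the tangent kernel approximation [JGH18, ZPD+20] with the classical perceptron argument.

## 3 Preliminaries

### 3.1 Notations

Products of vectors are coordinatewise. We write $u_+=\max\{u,0\}$ and $\operatorname{clip}(u)=\max\{-1,\min\{1,u\}\}$. For $v\in\mathbb R^D$, let $\|v\|_D=\|v\|_2/\sqrt D$. Asymptotic notation refers to growing instance size, with all parameters called constants held fixed. As usual, we ignore the rounding of real numbers during training.

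### 3.2 Two-layer ReLU network

We use the model of [ZPD+20]. Inputs lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|_2=1,\ x_d=1/2\}$, and

$$f_W(x)=\sum_{j=1}^m a_j\big(\langle W_j,x\rangle+b_j\big)_+ .$$

The entries of $W^{(0)}$ and $b$ are $\mathcal N(0,1/m)$, the $a_j$ are uniform in $\{\pm m^{-1/3}\}$, and all are independent. Only $W$ is trained. The training set is $S=\{(x_i,y_i)\}_{i\le n}\subset\mathcal X\times\{\pm1\}$.

### 3.3 Adversary and robust loss

A *margin loss* is $\psi(yf(x))$, where $\psi\ge0$ is convex and its (sub)derivative satisfies

$$0\le-\psi'(u)\le\min\{1,e^{1-u}\}.$$

The hinge and logistic losses qualify.

Let $\mathcal B(x,\rho)=\{x'\in\mathcal X:\|x'-x\|_2\le\rho\}$. At each step, a *$\rho$-bounded adversary* plays a point $\tilde x_i\in\mathcal B(x_i,\rho)$ for each $i$. It may use the training set and the entire history. It is *$K$-flat* if, in addition, $\|\tilde x_i-x_i\|_\infty\le K/\sqrt d$.

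We write $\mathcal L_{\mathcal A}$ for the average loss on the played points, and define

$$\mathcal L_{\mathcal A^*}(f)=\frac1n\sum_i\sup_{x\in\mathcal B(x_i,\rho)}\psi(y_if(x)).$$

Let $\operatorname{err}_{\rho'}(f)$ be the fraction of indices $i$ for which $y_if(x)<0$ for some $x\in\mathcal B(x_i,\rho')$. Let $\operatorname{fit}(f)$ be the fraction with $y_if(x_i)\ge n^{-1/8}$.

### 3.4 Well-separated training sets

The set $S$ is *$\gamma$-separable* if its points have pairwise distances at least $\delta$, where $\delta(\delta-2\rho)\ge\gamma$. Our instances have $\delta=1$ and $\gamma=1/2$.

### 3.5 Adversarial training algorithm

**Algorithm 1.** For $t=0,\dots,T-1$, obtain points $\tilde x_i^{(t)}$ from the adversary and set

$$W^{(t+1)}=W^{(t)}-\frac\eta n\sum_i\nabla_W\,\psi\big(y_if_W(\tilde x_i^{(t)})\big)\Big|_{W=W^{(t)}}.$$

Put $\lambda=\eta m^{1/3}$. We call the hyper-parameters *lazy* if

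$$\lambda\le1,\qquad \lambda T\le m^{1/24},\qquad n^3\le m\le\exp(n^{1/20}).$$

For comparison, Theorem 4.1 of [ZPD+20] applies to the hinge loss on any $\gamma$-separable set. It gives $\min_t\mathcal L_{\mathcal A}(f_{W^{(t)}})\le\epsilon_0$ with high probability, for every $\rho$-bounded adversary. It uses $\lambda=\Theta(\epsilon_0)$, $T=\operatorname{poly}((n/\epsilon_0)^{1/\gamma})$, and any $m\ge\operatorname{poly}(d,(n/\epsilon_0)^{1/\gamma})$. For constant $\gamma$ and small constant $\epsilon_0$, these choices are lazy at every sufficiently large polynomial width.

### 3.6 Linear equations

A *system* $\Phi$ consists of $N$ equations $w_aw_{a'}w_{a''}=o_e$ in variables $w_a\in\{\pm1\}$, with $o_e\in\{\pm1\}$. Every variable occurs in some equation. The system is *nearly satisfiable* if some assignment violates at most $1/100$ of the equations. A *solution* is an assignment violating less than $2/5$ of them.

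**Theorem 3.1 (special case of [Hås01]).** It is NP-hard to distinguish nearly satisfiable systems from systems with no solution.

## 4 Main Result

**Theorem 4.1.** Assume $\mathrm{NP}\ne\mathrm{RP}$. For every constant $K\ge1$ there is $\rho_0>0$ such that the following holds for every constant $\rho\in(0,\rho_0]$ and every margin loss.

Run Algorithm 1 with any randomized polynomial-time $\rho$-bounded adversary and any efficiently chosen lazy hyper-parameters with $m,T\le\operatorname{poly}(n)$. There are arbitrarily large $1/2$-separable training sets on which, with probability $1-o(1)$, every iterate $f$ satisfies

$$\mathcal L_{\mathcal A^*}(f)\ge\psi(0)-o(1).\tag{1}$$

If the adversary is $K$-flat, the sets can be chosen so that every iterate also satisfies

$$\operatorname{err}_{\rho/K}(f)\ge\operatorname{fit}(f)-o(1).\tag{2}$$

On these sets, the hinge loss against the training attack still becomes small, by [ZPD+20]. The run therefore looks successful. By (2), an iterate that fits the clean data has robust accuracy $o(1)$.

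The complexity assumption is necessary. If NP = RP, the loss can be maximized over each ball to inverse-polynomial accuracy in randomized polynomial time. For the hinge loss, [ZPD+20] then gives an iterate with small worst-case loss.

We deduce Theorem 4.1 from an unconditional statement, which also covers deep networks. The *norm* of a depth-$H$ ReLU network is the Euclidean norm of all its weights. Widths are arbitrary, and biases are implemented through the constant coordinate $x_d$.

Call a sequence of networks $f_t$ and played points *$(H,P)$-parsimonious* if the following holds for every $t$. Whenever a depth-$H$ network of norm $B\ge2$ outputs the exact labels at all points played before step $t$, the network $f_t$ has depth $H$ and norm at most $B^P$. For example, minimizing the loss on the played points plus any positive weight decay is parsimonious with $P=1$. This is true for every nonnegative loss that vanishes at the label.

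**Theorem 4.2.** For every constant $K\ge1$ there are $\rho_0>0$ and $H_0$ with the following property. Fix $\rho\in(0,\rho_0]$, a margin loss, and one of these settings:

- **(I)** Algorithm 1 with lazy hyper-parameters;
- **(II)** the same, with a $K$-flat adversary;
- **(III)** an $(H,P)$-parsimonious run, for constants $H\ge H_0$ and $P\ge1$.

There are a randomized polynomial-time map from systems $\Phi$ to training sets $S$, and a polynomial-time extractor, such that the following holds for nearly satisfiable $\Phi$. With probability $1-o(1)$ over $S$ and the initialization, $S$ is $1/2$-separable, and for all $\rho$-bounded adversaries of the setting and all $t$, at least one of these alternatives holds:

1. The extractor obtains a solution of $\Phi$ from a point played before step $t$.
2. The iterate at step $t$ satisfies (1), and in settings (II) and (III) also (2).

## 5 Proof Overview

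We give each training point a nearby twin with the opposite label, distributed like a genuine sample. Only memorization can tell which of the two was in the training set. Training memorizes only when the played points force it to. They do not force it until the adversary solves $\Phi$, because a simple function classifies all of them.

### A code with hidden twins

A *labelled code* is a subgroup $\mathcal C\subseteq\{\pm1\}^D$ with a surjective homomorphism $y:\mathcal C\to\{\pm1\}$. Given a radius $R$ and an extractor, call $(c,v)\in\mathcal C\times\mathbb R^D$ *harmless* if $\|v-c\|_D\le R$ and the extractor finds no solution from $(c,v)$. Call a polynomial *simple* if it has constant degree and its absolute coefficients sum to at most $\operatorname{poly}(N)$.

**Theorem 5.1.** Fix $K\ge1$. From $\Phi$ one can construct in polynomial time a uniform sampler for a labelled code with $N\le D\le\operatorname{poly}(N)$, a radius $R\le1$, and a polynomial-time extractor. The radius is bounded below by a positive constant depending only on $K$. There are two versions.

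1. *Tight code.* Some simple polynomial $q$ satisfies $y(c)q(v)\ge1$ on all harmless pairs. If $\Phi$ is nearly satisfiable, some $\omega\in\mathcal C$ has $y(\omega)=-1$ and $\|\omega-\mathbf 1\|_D\le2R$.
2. *Gap code.* For every constant $\Gamma$, some simple polynomial $q$ satisfies $y(c)q(v)\ge1$ on all harmless pairs with $\|v\|_\infty\le\Gamma$. Some ReLU network of depth $O_K(1)$, with polynomial size and weights, equals $y(c)$ on all harmless pairs. If $\Phi$ is nearly satisfiable, some $\omega\in\mathcal C$ has $y(\omega)=-1$ and $\|\omega-\mathbf 1\|_D\le R/K$.

The twin of $c$ is $c\omega$. In the gap code, no classifier is robust at radius $R/K$ on both members of a pair. Every classifier therefore has robust error at least $1/2$ on the uniform distribution over $\mathcal C$.

### Training does not memorize unless forced

Let $\mathcal H$ be the reproducing kernel Hilbert space on $\mathcal X$ of the tangent kernel

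$$\mathcal K(x,x')=\langle x,x'\rangle\left(\frac14+\frac1{2\pi}\arcsin\frac{1+\langle x,x'\rangle}2\right).$$

Call a class $\mathcal F$ of functions on $\mathcal X$ *thin* if it contains $0$ and, uniformly over $z_1,\dots,z_n\in\mathcal X$,

$$\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(z_i)=O(n^{-1/4}),$$

where the $\sigma_i$ are independent uniform signs.

**Theorem 5.2.** Let $n\ge d$ and use lazy hyper-parameters. There is a thin class $\mathcal F$, depending only on $n$ and $d$, such that with probability $1-o(1)$ over the initialization the following holds for every training set, adversary and step $t$. If some $\Psi$ with $\|\Psi\|_{\mathcal H}\le n^{1/5}$ satisfies $y_i\Psi(\tilde x_i)\ge1$ at all points played before step $t$, then $f_{W^{(t)}}\in\mathcal F$.

### Thin classes cannot tell twins apart

**Lemma 5.3.** Fix pairs $(x_i^+,x_i^-)$ in $\mathcal X$ and a thin class $\mathcal F$. Draw independent uniform labels $y_i$, and set $x_i=x_i^{y_i}$. With probability $1-o(1)$, the following hold for all $f\in\mathcal F$.

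1. If $\mathcal B(x_i^+,\rho)$ meets $\mathcal B(x_i^-,\rho)$ for every $i$, then (1) holds.
2. If $\|x_i^+-x_i^-\|_2\le\rho/K$ for every $i$, then (2) holds.

Theorem 5.2 and Lemma 5.3 are proved in the appendix.

## 6 Proof of Theorem 5.1

### 6.1 The basic code

For an equation $e$ on variables $a,a',a''$ and a real vector $s$, put

$$\chi^+_e(s)=s_as_{a'}s_{a''},\qquad \chi^-_e(s)=o_e\,s_as_{a'}s_{a''}.$$

An assignment $w$ satisfies $e$ exactly when $\chi_e^-(w)=1$. Let $\mathbb E_e$ denote the average over equations. Let $\mu$ be the law of a random one of the three variables of a random equation.

Vectors $v=(\alpha,\beta,\zeta)$ have two coordinates $\alpha_a,\beta_a$ for each variable and one coordinate $\zeta_e$ for each equation. For a parameter $\varepsilon$ with $1/\varepsilon\in\mathbb N$, define

$$\|v\|^2=(1-\varepsilon)\,\mathbb E_\mu\frac{\alpha^2+\beta^2}2+\varepsilon\,\mathbb E_e\zeta^2 .$$

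This is the $L^2$ norm of a probability measure $\pi$ on the coordinate set $I$.

The weights $\pi_j$ are multiples of $1/D$ for $D=6N/\varepsilon$. Repeating coordinate $j$ exactly $\pi_jD$ times is an isometry into $(\mathbb R^D,\|\cdot\|_D)$. Averaging the copies is a linear left inverse, and it increases neither this norm nor the maximum norm. It therefore suffices to work with weighted coordinates. The same applies to product weights on $I^k$, with $D=(6N/\varepsilon)^k$.

For a label $y$ and an assignment $s$, define

$$\operatorname{Enc}(y,s)=\big(s,\ ys,\ \chi^y(s)\big).$$

Since $\operatorname{Enc}(y,s)\operatorname{Enc}(y',s')=\operatorname{Enc}(yy',ss')$, these words form a labelled code $\mathcal C_1$.

Suppose $w$ violates at most $1/100$ of the equations, and let $\omega_1=\operatorname{Enc}(-1,w)$. Exactly one of its coordinates $\alpha_a,\beta_a$ is negative for each $a$, and $\zeta_e$ is negative exactly when $e$ is violated. Its negative coordinates thus have total weight at most

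$$h_0^2:=\frac{1-\varepsilon}2+\frac\varepsilon{100}.$$

In particular, $\|\omega_1-\mathbf 1\|\le2h_0$.

For any $v$, put $A^\pm=(\alpha\pm\beta)/2$. If $c=\operatorname{Enc}(y,s)$, then

$$\|v-c\|^2=(1-\varepsilon)\,\mathbb E_\mu\big[(A^y-s)^2+(A^{-y})^2\big]+\varepsilon\,\mathbb E_e(\zeta-\chi^y(s))^2.\tag{3}$$

The extractor will test $ss'$, where $s'$ is the sign vector of $A^{-y}$. We will use the fact that

$$ss'\text{ violates }e\quad\Longrightarrow\quad\chi_e^{-y}(s')=-\chi_e^y(s).\tag{4}$$

### 6.2 A polynomial decoder

For the tight code, take $\mathcal C_1$ with $\varepsilon=1/(20000N^2)$ and $R=h_0$. Define

$$Q_y=(1-\varepsilon)\,\mathbb E_\mu(A^y)^2-\frac\varepsilon4\,\mathbb E_e\big(\zeta-\chi^y(2A^y)\big)^2,\qquad q=\frac{20}\varepsilon(Q_+-Q_-).$$

This is a simple polynomial of degree at most six. The next lemma proves part 1 of Theorem 5.1.

**Lemma 6.1.** Let $c=\operatorname{Enc}(y,s)$, $\|v-c\|\le h_0$, and $s'=\operatorname{sgn}(A^{-y})$, with ties broken arbitrarily. If $ss'$ is not a solution, then $yq(v)\ge1$.

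*Proof.* Write $A=A^y$, $A'=A^{-y}$ and $Z=\mathbb E_e(\zeta-\chi^y(s))^2$. Substituting the identity

$$(A-s)^2+A'^2=\tfrac12+\tfrac12(2A-s)^2-(A^2-A'^2)$$

into (3) gives

$$(1-\varepsilon)\,\mathbb E_\mu(A^2-A'^2)\ge\frac{1-\varepsilon}2\,\mathbb E_\mu(2A-s)^2+\varepsilon Z-\frac\varepsilon{100}.\tag{5}$$

By (3), $\mathbb E_\mu(A-s)^2\le1$. Since $\mu_a\ge1/(3N)$, every $|2A_a|$ is at most $6\sqrt N$. Telescoping the products gives

$$|\chi^y_e(2A)-\chi^y_e(s)|\le36N\sum_{a\in e}|2A_a-s_a|.$$

The mean square of the left side is at most $9(36N)^2\,\mathbb E_\mu(2A-s)^2$. By the choice of $\varepsilon$,

$$\frac\varepsilon4\,\mathbb E_e(\zeta-\chi^y(2A))^2\le\frac\varepsilon2Z+0.3\,\mathbb E_\mu(2A-s)^2.$$

Together with (5), this yields

$$Q_y-Q_{-y}\ge\varepsilon\,\mathbb E_e\Big[\tfrac12(\zeta-\chi^y(s))^2+\tfrac14(\zeta-\chi^{-y}(2A'))^2\Big]-\frac\varepsilon{100}.$$

On a violated equation, (4) shows that $\chi^y_e(s)$ and $\chi^{-y}_e(2A')$ differ by at least $1$. The bracket is then at least $1/6$, whatever the value of $\zeta_e$. Hence $Q_y-Q_{-y}\ge\varepsilon(\frac1{15}-\frac1{100})\ge\varepsilon/20$. ∎

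### 6.3 A soft decoder

To amplify the gap we need a decoder whose error is proportional to the size of the perturbation. For the gap code, take

$$\varepsilon=\frac1{400},\qquad h^2=\frac{1-\varepsilon}2+\frac\varepsilon{12}.$$

Now $h_0<h<1$ are absolute constants.

Given $v$, first clip every coordinate to $[-1,1]$, and compute $A^\pm$ from the result. Then set

$$\tau_y=\tfrac12\,\mathbb E_\mu\big[1-|A^y|+|A^{-y}|\big],$$

$$\Delta_y=\Big(2(1-\varepsilon)\tau_y^2+\varepsilon\,\mathbb E_e\big(\zeta-\chi^y(\operatorname{clip}(4A^y))\big)^2\Big)^{1/2},$$

$$p(v)=(1-\Delta_+/h)_+-(1-\Delta_-/h)_+ .$$

Note that $\tau_\pm\ge0$, $\tau_++\tau_-=1$ and $|p|\le1$.

**Lemma 6.2.** Let $c=\operatorname{Enc}(y,s)$ and $v\in\mathbb R^I$. Let $s'$ be any sign vector with $s'_aA_a^{-y}\ge-1/100$ for all $a$. If $ss'$ is not a solution, then

$$|p(v)-y|\le\|v-c\|/h.$$

*Proof.* Clipping does not increase the distance to $c$, so assume $v\in[-1,1]^I$. Put $u=1-|A^y|$, $u'=|A^{-y}|$ and $\tau=\tau_y$. Then $\mathbb E_\mu(u+u')=2\tau$, so

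$$\mathbb E_\mu(u^2+u'^2)=2\tau^2+\mathbb E_\mu\big[(u-\tau)^2+(u'-\tau)^2\big].$$

Also $(A^y-s)^2=u^2+4(-sA^y)_+$. Thus (3) gives

$$\|v-c\|^2\ge(1-\varepsilon)\big(2\tau^2+\mathbb E_\mu G\big)+\varepsilon\,\mathbb E_e(\zeta-\chi^y(s))^2,\tag{6}$$

where $G=(u-\tau)^2+4(-sA^y)_+\ge0$.

*Step 1: if $\|v-c\|\le h$, then $\Delta_y\le\|v-c\|$.* In this case (6) gives $\tau\le0.55$. Call a variable $a$ bad if $\operatorname{clip}(4A^y_a)\ne s_a$, that is, if $s_aA_a^y<1/4$. A bad variable has either $u_a\ge3/4$ or $s_aA_a^y<-1/4$. In both cases $G_a\ge1/25$.

At most a fraction $3\mu(\mathrm{bad})$ of the equations contain a bad variable. Each of their squared terms in $\Delta_y^2$ is at most $4$. All other equations contribute exactly as in (6). Therefore

$$\Delta_y^2-\|v-c\|^2\le\Big(12\varepsilon-\frac{1-\varepsilon}{25}\Big)\mu(\mathrm{bad})\le0.$$

*Step 2: $\|v-c\|+\Delta_{-y}\ge2h$.* Let $\bar s=\operatorname{clip}(4A^{-y})$. Drop $G$ from (6), and apply the triangle inequality in $\mathbb R\oplus L^2(\text{equations})$. Since $\tau_++\tau_-=1$, we get

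$$\big(\|v-c\|+\Delta_{-y}\big)^2\ge2(1-\varepsilon)+\varepsilon\,\mathbb E_e\big(\chi^y(s)-\chi^{-y}(\bar s)\big)^2 .$$

Each $s'_a\bar s_a$ lies in $[-0.04,1]$, and so does any product of three of them. By (4), the difference inside the last square has magnitude at least $0.96$ on every violated equation. As $\frac25(0.96)^2>\frac13$, the right side is at least $2(1-\varepsilon)+\varepsilon/3=4h^2$.

*Step 3.* We have $|p-y|=1-yp$. If $\Delta_{-y}\ge h$, this equals $\min\{1,\Delta_y/h\}$, which is at most $\|v-c\|/h$ by Step 1. Otherwise it is at most $2-\Delta_{-y}/h$, which is at most $\|v-c\|/h$ by Step 2. ∎

### 6.4 Concatenation and approximation

Let $\mathcal C_0=\{\pm1\}$, labelled by the identity, and let $p_0(v)=v$. A word of $\mathcal C_k$ consists of blocks $c^j\in\mathcal C_{k-1}$, for $j\in I$, whose labels form a word of $\mathcal C_1$. Its label is the label of that outer word.

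This is a labelled code on $I^k$, which we equip with product weights. It is sampled uniformly by drawing the outer word and then drawing each block given its label. Define

$$p_k(v)=p\big((p_{k-1}(v^j))_{j\in I}\big).$$

**The extractor.** Given $(c,v)$, visit each node of this recursion. The word $c$ determines the word $\operatorname{Enc}(y,s)$ at that node. Evaluate the node's vector $A^{-y}$ to accuracy $1/100$, let $s'$ be the sign vector of the result, and test $ss'$. For constant $k$ this takes polynomial time.

If no test finds a solution, then

$$|p_k(v)-y(c)|\le\|v-c\|/h^k.\tag{7}$$

Indeed, by induction the input to the outermost $p$ is within $\|v-c\|/h^{k-1}$ of the outer word. Lemma 6.2 supplies the last factor.

**The twin.** Suppose $\Phi$ is nearly satisfiable. Define $\omega_k$ by placing $\omega_{k-1}$ in each block where $\omega_1$ is negative, and $\mathbf 1$ in the other blocks. It belongs to $\mathcal C_k$, has label $-1$, and satisfies $\|\omega_k-\mathbf 1\|\le2h_0^k$.

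Choose a constant $k$ with $(h/h_0)^k\ge4K$, and set $R=h^k/2$. Then $\|\omega_k-\mathbf 1\|\le R/K$. By (7), $y(c)p_k(v)\ge1/2$ on harmless pairs.

**Approximation.** The function $p_k$ is computed from the coordinates in $O(k)$ rounds. Each new quantity is either a convex combination of earlier ones, or a continuous function of at most four earlier ones. These continuous functions come from a finite list independent of $\Phi$. On $[-\Gamma,\Gamma]^{I^k}$, all quantities are bounded by a constant.

We claim that, for any constant accuracy, each quantity is uniformly approximated on this cube by a polynomial whose degree and sum of absolute coefficients are bounded independently of $\Phi$. This follows by induction on rounds. Convex combinations preserve all three bounds. For a continuous function, approximate its arguments closely enough, using uniform continuity, and compose with a Weierstrass approximant on a fixed compact box.

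Let $q$ be four times a $1/4$-approximant of $p_k$. Then $y(c)q(v)\ge1$ on harmless pairs in the cube.

For the network, the initial clipping is computed exactly by two ReLUs per coordinate, so no bound on $\|v\|_\infty$ is needed. Repeat the induction with one-hidden-layer ReLU approximants in place of polynomials. This gives a network $g$ of depth $O(k)$, with polynomial size and weights, such that $|g-p_k|\le1/4$ everywhere. The network $\operatorname{clip}(4g)$ equals $y(c)$ on harmless pairs. This completes the proof of Theorem 5.1. ∎

### 6.5 Putting it all together

*Proof of Theorem 4.2.* Use the tight code in setting (I) and the gap code otherwise. Choose $\rho_0$ so that $\rho_0\le R/4$ for both codes. Define $\theta\in(0,\pi/2)$ and $r$ by

$$\rho=\sqrt3\sin(\theta/2),\qquad r=\frac{\sin\theta}R\le\frac12 .$$

**The training set.** Draw independent uniform $c_i\in\mathcal C$ and $g_i\in\{\pm1\}^D$. Put

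$$\xi_i=\frac{(rc_i,\ \sqrt{1-r^2}\,g_i)}{\sqrt D},\qquad x_i=\Big(\frac{\sqrt3}2\xi_i,\ \frac12\Big),\qquad y_i=y(c_i).$$

Thus $d=2D+1$. The number $n\ge d$ of points is a sufficiently large polynomial in $N$, fixed below. The ball $\mathcal B(x_i,\rho)$ corresponds exactly to the unit vectors $\xi$ within angle $\theta$ of $\xi_i$.

By Hoeffding's inequality, with probability $1-o(1)$ we have $\langle g_i,g_j\rangle\le D/9$ for all $i\ne j$. Then $\langle\xi_i,\xi_j\rangle\le1/3$, so $\|x_i-x_j\|_2\ge1$. Since $\rho\le1/4$, the set is $1/2$-separable.

**Played points.** For $x=(\frac{\sqrt3}2\xi,\frac12)$, define the linear map

$$v(x)=\frac{\sqrt D\cos\theta}r\cdot(\text{the first }D\text{ coordinates of }\xi).$$

If $x\in\mathcal B(x_i,\rho)$, then

$$\|\cos\theta\,\xi-\xi_i\|_2^2=\cos^2\theta-2\cos\theta\,\langle\xi,\xi_i\rangle+1\le\sin^2\theta.$$

Hence $\|v(x)-c_i\|_D\le R$. Points played by a $K$-flat adversary also satisfy $\|v(x)\|_\infty\le\Gamma:=1+K/r$.

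Apply the extractor to $(c_i,v(\tilde x_i))$ for every played point. Suppose it finds no solution before step $t$. Then all those pairs are harmless.

**The iterate lies in a thin class.** In settings (I) and (II), the function $\Psi(x)=q(v(x))$ has margin at least $1$ at those points.

The Taylor series of $\arcsin$ gives $\mathcal K(x,x')=\sum_{l\ge1}\kappa_l\langle x,x'\rangle^l$, where every $\kappa_l$ is a positive absolute constant. A monomial of degree $l\ge1$ therefore has $\mathcal H$-norm at most $\kappa_l^{-1/2}$. The constant function $1$ equals $2x_d$ on $\mathcal X$. Since $q$ is simple, $\|\Psi\|_{\mathcal H}\le\operatorname{poly}(N)$, independently of $n$. Choose $n$ so that this is at most $n^{1/5}$, and apply Theorem 5.2.

In setting (III), compose the network of Theorem 5.1 with $v$, and pad it to depth $H$ using $u=u_+-(-u)_+$. It outputs the exact labels at the played points and has norm at most some $B=\operatorname{poly}(N)$. By parsimony, $f_t$ has norm at most $B^P$.

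On unit inputs, depth-$H$ ReLU networks whose layers have Frobenius norm at most $M$ have Rademacher complexity $O(\sqrt H\,M^H/\sqrt n)$, at any width [GRS18]. Taking $n\ge B^{4PH}$ makes the class thin.

In all three settings, the thin class does not depend on the sample.

**Twins.** Let $\omega$ be as in Theorem 5.1. Let $c_i^+$ and $c_i^-$ be the members of $\{c_i,c_i\omega\}$ with labels $+1$ and $-1$. Build $\xi_i^\pm$ and $x_i^\pm$ from them, using the same $g_i$.

Given either value of $y_i$, the word $c_i^+$ is uniform among words of label $+1$. So the labels are independent of the pairs $(x_i^+,x_i^-)$, and $x_i=x_i^{y_i}$.

For both codes, $\|\xi_i^+-\xi_i^-\|_2=r\|\omega-\mathbf 1\|_D\le2\sin\theta$. The angle between these vectors is at most $2\theta$, so their spherical midpoint gives a point in both balls. For the gap code we also have

$$\|x_i^+-x_i^-\|_2\le\frac{\sqrt3}2\cdot\frac{\sin\theta}K\le\frac\rho K .$$

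Lemma 5.3, applied conditionally on the pairs, gives (1) in all settings and (2) in settings (II) and (III). ∎

*Proof of Theorem 4.1.* Given $\Phi$, build $S$, run Algorithm 1, and apply the extractor to all played points. This takes randomized polynomial time.

Suppose it found a solution with probability at least $1/N$ on all sufficiently large nearly satisfiable systems. Solutions can be checked, so repetition and Theorem 3.1 would give NP = RP.

There are therefore arbitrarily large nearly satisfiable systems on which it succeeds with probability less than $1/N$. On these systems, Theorem 4.2 gives the stated conclusions for all iterates with probability $1-o(1)$. By averaging, we can fix a $1/2$-separable $S$ for which this remains true. ∎

The same argument applies to any polynomial-time procedure whose runs on these instances are parsimonious. Since $n=\operatorname{poly}(N)$, it also excludes total running time $\exp(n^{o(1)})$, under the randomized exponential time hypothesis.

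## 7 Conclusion and discussion

Over-parameterization bounds the number of steps that adversarial training needs. We have shown that worst-case robustness can still require NP-hard work inside those steps, even on data that are easy to fit robustly. The preference for simple solutions that drives the convergence proofs also causes the failure: training keeps a simple classifier for as long as the attack cannot refute it.

The results have three main limitations. They are worst-case statements and say nothing about natural images. For Algorithm 1 they concern margin losses, and the gap between $\rho$ and $\rho/K$ requires a flat adversary. For deep networks, parsimony is a hypothesis, which we do not prove for gradient descent. It would be interesting to remove flatness under NP-hardness alone, and to make $K$ polynomial in $n$.

## A Appendix

### A.1 Proof of Theorem 5.2

Index the played points by $l$. Suppose $\tilde x_l$ has label $y_l$ and is played at step $t_l$. Put

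$$u_l=y_lf_{W^{(t_l)}}(\tilde x_l),\qquad \nu_l=-\frac\lambda n\psi'(u_l)\ge0,\qquad F_t=\sum_{t_l<t}\nu_ly_l\,\mathcal K(\tilde x_l,\cdot).$$

The $\nu_l$ of one step sum to at most $1$. Their total is at most $\Lambda:=m^{1/24}$.

**The network is uniformly close to $F_t$.** Let $G_j=\sqrt m\,(W_j^{(0)},b_j)$ and $\bar x=(x,1)$. The $G_j$ are standard Gaussian vectors. Since $m\ge d^3$, the following two events have probability $1-o(1)$.

1. The empirical measure of the $G_j$ is within $m^{-1/6}$ of the Gaussian measure on every intersection of two halfspaces. This class has VC dimension $O(d)$, so the expected maximal deviation is $O(\sqrt{d/m})=O(m^{-1/3})$.
2. We have $\sup_{\mathcal X}|f_{W^{(0)}}|\le m^{-1/12}$. By the Rademacher contraction inequality, this supremum has expectation $O(m^{-5/6}\sqrt{md})=O(m^{-1/6})$.

Assume both events. The rest of the proof is deterministic.

Let $\mathbb I_j^t(x)$ indicate that neuron $j$ is active on $x$ at step $t$. The update rule gives

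$$W_j^{(t)}-W_j^{(0)}=m^{-1/3}a_j\sum_{t_l<t}\nu_ly_l\,\mathbb I_j^{t_l}(\tilde x_l)\,\tilde x_l ,$$

which has norm at most $\Lambda m^{-2/3}$. So neuron $j$ can change its state on $x$ only if $|\langle G_j,\bar x\rangle|\le\Lambda m^{-1/6}$. By event 1, for every $x$ this concerns a fraction $O(\Lambda m^{-1/6})$ of the neurons.

Each such neuron deviates from its linearization by $O(\Lambda/m)$. Consequently, uniformly in $x$,

$$f_{W^{(t)}}(x)=f_{W^{(0)}}(x)+\sum_{t_l<t}\nu_ly_l\langle\tilde x_l,x\rangle\cdot\frac1m\sum_j\mathbb I_j^{t_l}(\tilde x_l)\,\mathbb I_j^0(x)+O(\Lambda^2m^{-1/6}).$$

Replace $\mathbb I^{t_l}_j$ by $\mathbb I^0_j$ and use event 1. The inner average is then within $O(\Lambda m^{-1/6})$ of the Gaussian orthant probability $\frac14+\frac1{2\pi}\arcsin\frac{1+\langle\tilde x_l,x\rangle}2$. With event 2, we obtain

$$\sup_{\mathcal X}|f_{W^{(t)}}-F_t|=O(m^{-1/12})=O(n^{-1/4}).\tag{8}$$

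**The norm of $F_t$ is small.** Let $M_t=\sum_{t_l<t}\nu_l$. The assumption on $\Psi$ gives

$$M_t\le\langle F_t,\Psi\rangle_{\mathcal H}\le n^{1/5}\|F_t\|_{\mathcal H}.$$

By (8), $y_lF_{t_l}(\tilde x_l)\le u_l+1$ for large $n$. Expanding the squared norm one step at a time, and using $\mathcal K(x,x)\le1$, gives

$$\|F_t\|_{\mathcal H}^2\le2\sum_{t_l<t}\nu_l(u_l+1)+M_t .$$

Put $L=1+\ln m$. The terms with $u_l\le L$ contribute at most $(L+1)M_t$ to the sum. For $u_l>L$ we have

$$\nu_l(u_l+1)\le\frac\lambda n\,e^{1-u_l}(u_l+1)\le\frac\lambda n\cdot\frac{L+1}m,$$

so these terms contribute at most $\Lambda(L+1)/m\le1$. Therefore

$$\|F_t\|_{\mathcal H}^2\le(2L+3)\,n^{1/5}\|F_t\|_{\mathcal H}+2 .$$

Since $\ln m\le n^{1/20}$, it follows that $\|F_t\|_{\mathcal H}=O(n^{1/4})$.

For a large absolute constant $C$, let $\mathcal F$ consist of the functions uniformly within $Cn^{-1/4}$ of some $F$ with $\|F\|_{\mathcal H}\le Cn^{1/4}$. It contains $f_{W^{(t)}}$. It is thin because $\mathbb E\|\sum_i\sigma_i\mathcal K(z_i,\cdot)\|_{\mathcal H}\le\sqrt n$. ∎

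### A.2 Proof of Lemma 5.3

For part 1, fix $z_i\in\mathcal B(x_i^+,\rho)\cap\mathcal B(x_i^-,\rho)$ before drawing the labels. By thinness and Markov's inequality, with probability $1-o(1)$ we have $\frac1n\sum_iy_if(z_i)\le n^{-1/8}$ for all $f\in\mathcal F$. The function $\psi$ is convex, nonincreasing and $1$-Lipschitz. Hence

$$\mathcal L_{\mathcal A^*}(f)\ge\frac1n\sum_i\psi(y_if(z_i))\ge\psi\Big(\frac1n\sum_iy_if(z_i)\Big)\ge\psi(0)-n^{-1/8}.$$

For part 2, let $\varphi(u)=\min\{1,(n^{1/8}u)_+\}$. The twin $x_i^{-y_i}$ lies in $\mathcal B(x_i,\rho/K)$, so

$$\begin{aligned}\operatorname{fit}(f)-\operatorname{err}_{\rho/K}(f)&\le\frac1n\sum_i\Big[\varphi\big(y_if(x_i^{y_i})\big)-\varphi\big(-y_if(x_i^{-y_i})\big)\Big]\\&=\frac1n\sum_iy_i\Big[\varphi\big(f(x_i^+)\big)-\varphi\big(-f(x_i^-)\big)\Big].\end{aligned}$$

The supremum of the last expression over $\mathcal F$ is nonnegative, since $0\in\mathcal F$. The function $\varphi$ is $n^{1/8}$-Lipschitz, so by the contraction inequality and thinness this supremum has expectation $O(n^{-1/8})$. By Markov's inequality it is at most $n^{-1/16}$ with probability $1-o(1)$. ∎
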